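\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\sP}{\mathsf P}
\newcommand{\mO}{\mathrm O}
\newcommand{\mR}{\mathrm R}
\newcommand{\mE}{\mathrm E}
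\newcommand{\mRE}{\mathrm{RE}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{\bf Reduced-rank Envelope Vector Autoregression with Unit and Regular Explosive Roots: Limit Theory and a Sharp Kurtosis Condition for Efficiency Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduced-rank envelope vector autoregressive (REVAR) estimator is known to be asymptotically at least as efficient as the least squares, reduced-rank and envelope estimators when the series is stationary and Gaussian. Both assumptions are often doubtful for economic data. For fixed dimension and lag order, we derive the joint limit law of the four estimators at every parameter value whose explosive roots, if any, are regular, that is, of geometric multiplicity one. Unit roots of any order and frequency are allowed. At every other parameter value the fitted values are inconsistent. The errors are stationary ergodic martingale differences whose conditional covariance is nonsingular and reduced by the envelope, under a moment condition weaker than finite fourth moments. For i.i.d.\ errors, the efficiency ordering holds at all regular parameter values if the cross-kurtosis of the material and immaterial errors is at most twice its Gaussian value, and the factor two cannot be increased. We also obtain consistent selection of the rank and the envelope dimension and, for Gaussian errors, an efficiency bound that the REVAR estimator attains.
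\end{abstract}

\section{Introduction}

Multivariate time series in economics and finance are commonly described by the vector autoregressive (VAR) model
\begin{equation}\label{var}
y_t=\alpha+\beta x_t+\eps_t,\qquad x_t=(y_{t-1}',\dots,y_{t-p}')',\qquad t=1,\dots,T,
\end{equation}
where $y_t\in\R^q$, $\beta\in\R^{q\times k}$ with $k=qp$, and $\Var(\eps_t)=\Sigma$. Because $\beta$ has $q^2p$ entries, its least squares (OLSVAR) estimator is often imprecise. The reduced-rank VAR (RRVAR) model of Velu et al.\ (1986) restricts the rank of $\beta$. The envelope VAR (EVAR) model of Wang and Ding (2018), built on Cook et al.\ (2010), places the columns of $\beta$ in a small reducing subspace of $\Sigma$. Cook et al.\ (2015) combined the two restrictions in regression, and Samadi and Herath (2023) combined them in the reduced-rank envelope VAR (REVAR) model.

Label these four models O, R, E and RE, and let $\cV_M$ be the asymptotic covariance matrix of $\sqrt T\,\mathrm{vec}(\wh\beta_M)$. The main result of Samadi and Herath (2023, Proposition 4) is that, for a stationary Gaussian series,
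\begin{equation}\label{chain}
\cV_\mO\ge\cV_\mR\ge\cV_\mRE,\qquad \cV_\mO\ge\cV_\mE\ge\cV_\mRE .
\end{equation}
Their Proposition 7 gives asymptotic normality, without an ordering, for a stationary series whose errors are i.i.d.\ with finite fourth moments. Both results rest on the theory of Shapiro (1986). That theory requires a finite limiting Hessian, so it does not apply to trending series.

Nonstationary autoregressions have been studied extensively without envelopes. Sims et al.\ (1990) treat least squares with unit roots, and Lai and Wei (1985) and Nielsen (2005) study its consistency for general roots. Nielsen (2008) and Phillips and Magdalinos (2013) show that it is inconsistent when an explosive root has geometric multiplicity above one. Holberg and Ditlevsen (2023) give uniform approximations for series integrated of order at most one, and Zheng and Cheng (2021) give error bounds under linear restrictions. Nonlinear restrictions are harder, because they tie together parameters that are estimated at different rates (Saikkonen, 1995). The closest results to ours are those of Anderson (2002) and Bauer (2012), who compare reduced-rank and least squares estimators when the regressors are stationary or I(1). We know of no limit theory for envelope estimators in a nonstationary autoregression.

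Non-normality raises a separate issue. In simultaneous equations, Arellano (1989) gave a fourth-moment condition under which a valid covariance restriction makes the Gaussian quasi-likelihood estimator less efficient. The envelope is a covariance restriction, so \eqref{chain} should not be expected for every error law. Envelope regression with elliptical errors is studied by Forzani and Su (2021).

We replace each of the two hypotheses behind \eqref{chain} by a condition that is sharp.
\begin{itemize}
\item Stationarity is replaced by the condition that every explosive root has geometric multiplicity one. Under this condition, and for the martingale difference errors of Assumption~\ref{A1}, we obtain the joint limit law of the four estimators (Proposition~\ref{P1}). If the condition fails, all four give inconsistent fitted values (Proposition~\ref{P2}).
\item Normality is replaced, for i.i.d.\ errors, by the bound $\kappa\le2$ on a cross-kurtosis that equals one in the Gaussian case. Then \eqref{chain} holds for all the above root configurations. For every such error law with $\kappa>2$, it fails at some stationary parameter value (Proposition~\ref{P3}). This is a result of Arellano's type for envelopes.
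\end{itemize}

We write $P_A$ for the orthogonal projection onto a subspace $A$, or onto the column space of a matrix $A$, and $Q_A=I-P_A$. The corresponding projections in the $\Sigma^{-1}$ inner product are $P_{A(\Sigma^{-1})}$ and $Q_{A(\Sigma^{-1})}$. A dagger denotes the Moore--Penrose inverse, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Sample covariance matrices are centered and have divisor $T$. Limits of random quantities are in probability unless stated otherwise, and $\Rightarrow$ denotes convergence in distribution.

Section~\ref{model} states the model and the assumptions, and Section~\ref{est} describes the estimators. Section~\ref{asy} contains the main results. Section~\ref{sel} treats the choice of the dimensions, and Section~\ref{disc} concludes. All proofs are in the Supplementary Materials that follow.

\section{Reduced-rank Envelope VAR with General Roots}\label{model}

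\subsection{The Model and the Errors}

Fix $p$ and $1\le d\le u\le q$. The REVAR model is \eqref{var} with
\[
\eps_t=\Phi\Omega^{1/2}e_{1t}+\Phi_0\Omega_0^{1/2}e_{0t},\qquad
\Sigma=\Phi\Omega\Phi'+\Phi_0\Omega_0\Phi_0',\qquad \rank\beta=d .
\]
Here $(\Phi,\Phi_0)$ is orthogonal, $\Phi$ has $u$ columns, and $\Omega,\Omega_0$ are positive definite. The space $\Span\Phi$ is the envelope, that is, the smallest reducing subspace of $\Sigma$ containing $\Span\beta$. Equivalently,
\begin{equation}\label{krylov}
\Span\Phi=\Span(\beta,\Sigma\beta,\dots,\Sigma^{q-1}\beta).
\end{equation}
Let $\Theta$ be the set of all such $\theta=(\alpha,\beta,\Phi,\Phi_0,\Omega,\Omega_0)$. The vectors $e_{1t}$ and $e_{0t}$ are the standardized material and immaterial errors. Put $e_t=(e_{1t}',e_{0t}')'$. Let $\cF_t$ be generated by $(e_s)_{s\le t}$ and, possibly, a random vector independent of the errors.

\begin{assumption}\label{A1}
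The sequence $(e_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, with $\E(e_t|\cF_{t-1})=0$, $\E e_te_t'=I_q$ and $\E\|e_{0t}\|^2\|e_{1t}\|^2<\infty$. The conditional covariance $\E(e_te_t'|\cF_{t-1})$ is almost surely nonsingular, and $\E(e_{0t}e_{1t}'|\cF_{t-1})=0$. Either the conditional covariance is bounded or $\E\|e_t\|^4<\infty$. The initial value $x_1$ is $\cF_0$-measurable. Neither $(e_t)$ nor $x_1$ depends on $T$.
\end{assumption}

All i.i.d.\ errors with finite fourth moments qualify. If the errors are i.i.d.\ and $e_{0t}$ is independent of $e_{1t}$, second moments suffice.

\subsection{The Roots}

Write \eqref{var} as $x_{t+1}=Fx_t+J(\alpha+\eps_t)$, where $F$ is the companion matrix and $J=(I_q,0,\dots,0)'$. By roots we mean eigenvalues of $F$. The \emph{persistent subspace} $\cP\subset\R^k$ is the invariant subspace of $F$ belonging to the roots of modulus at least one. Let $\Pi$ be the projection along $\cP$ onto the invariant subspace belonging to the other roots, and put $r=\dim(\beta\cP)$.

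To include near-unit roots, we let the data be generated by $\theta_T$, where $\theta_T\to\theta$ in $\Theta$. Then $\cP_T$ denotes the invariant subspace of $F_T$ belonging to the roots whose limits have modulus at least one, and $\Pi_T$ is defined accordingly. Thus $\Pi_T\to\Pi$.

\begin{assumption}\label{A2}
(a) Every root of $F$ of modulus greater than one has geometric multiplicity one.
(b) For some $c_0\ge0$, the roots of $F_T$ that converge to the unit circle have modulus at most $1+c_0/T$.
(c) $\dim(\beta_T\cP_T)=r$ for large $T$.
\end{assumption}

For a fixed parameter, $\theta_T=\theta$, parts (b) and (c) hold automatically. The intercept is then arbitrary, and so are the number, order and frequency of the unit roots. If $p=1$, part (c) holds for every sequence, since $\beta=F$ is injective on $\cP$. If $d=1$, both (a) and (c) always hold. Indeed $F-J\beta$ is nilpotent, so $\beta$ is injective on the eigenspace of any nonzero root.

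\section{Estimation}\label{est}

\subsection{Maximum Likelihood Estimation}

Let $S(b)$ be the sample covariance matrix of $y_t-bx_t$, and let $\wh\Gamma$ be that of $x_t$. Once the intercept is profiled out, maximizing the conditional Gaussian likelihood amounts to minimizing
\begin{equation}\label{crit}
\Lambda(b,V)=\log\det V+\tr\{V^{-1}S(b)\},\qquad
S(b)=\wh\Sigma_\mO+(\wh\beta_\mO-b)\wh\Gamma(\wh\beta_\mO-b)' .
\end{equation}
Let $\cM(d',u')$ be the set of pairs $(b,V)$, with $V>0$, such that $\rank b\le d'$ and some $u'$-dimensional reducing subspace of $V$ contains $\Span b$. The models O, R, E and RE are $\cM(q,q)$, $\cM(d,q)$, $\cM(u,u)$ and $\cM(d,u)$. We let $(\wh\beta_M,\wh\Sigma_M)$ be any measurable global minimizer of $\Lambda$ over model $M$.

Each $\cM(d',u')$ is closed relative to $\{V>0\}$, because the Grassmannian is compact. Hence minimizers exist when $\wh\Gamma$ and $\wh\Sigma_\mO$ are nonsingular. Under our assumptions this event has probability tending to one.

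\subsection{Local Parameterization for each Model}

The restriction of $\beta$ to $\cP$ is estimated faster than $\sqrt T$, so it is held fixed in the local parameter space. Let $\Delta$ stand for a perturbation of $\beta$ and $Y$ for one of $\Phi_0'\Sigma\Phi$. With $\cL K=K\Omega-\Omega_0K$, define
\begin{align*}
\cT_\mO=\cH&=\{(\Delta,Y)\in\R^{q\times k}\times\R^{(q-u)\times u}:\ \Delta\cP=0\},\\
\cT_\mR&=\{(\Delta,Y)\in\cH:\ \Delta(\ker\beta)\subset\Span\beta\},\\
\cT_\mE&=\{(\Delta,Y)\in\cH:\ \Phi_0'\Delta=K\Phi'\beta\text{ and }Y=\cL K\text{ for some }K\},\\
\cT_\mRE&=\cT_\mR\cap\cT_\mE .
\end{align*}
The following quantities are computed under the limit parameter $\theta$. The stationary component of the regressor is $x_t^\circ=\sum_{j\ge1}F^{j-1}\Pi J\eps_{t-j}$. Put $\Gamma=\Var(x_t^\circ)$ and $\Gamma^-=\Pi'\Gamma^\dagger\Pi$. Give $\cH$ the inner product
\begin{equation}\label{ip}
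\langle(\Delta,Y),(\Delta_1,Y_1)\rangle=\tr(\Sigma^{-1}\Delta\Gamma\Delta_1')+\tr(\Omega_0^{-1}Y\Omega^{-1}Y_1'),
\end{equation}
with norm $|\cdot|$, and let $\sP_M$ be the orthogonal projection onto $\cT_M$. Finally, put
\[
\zeta_T=T^{-1/2}\sum_{t=1}^T\big(\eps_t{x_t^\circ}'\Gamma^-,\ \Phi_0'\eps_t\eps_t'\Phi\big)\in\cH,
\]
and let $\zeta$ be centered Gaussian with the covariance of one summand.

\section{Asymptotic Properties}\label{asy}

The scale $\sqrt T$ hides the estimation error on $\cP_T$, so we also study that error on its own scale. Let $C_*$ be a $k\times\dim\cP$ matrix with $C_*C_*'=(I-\Pi_T)\wh\Gamma(I-\Pi_T)'$. Let $N$ be the orthogonal projection onto $\ker(\beta_TC_*)$. Define
\[
\wh\tau_M=\sqrt T\big(\wh\beta_M-\beta_T,\ \Phi_{0T}'\wh\Sigma_M\Phi_T\big),\qquad
Z_M=\sqrt T(\wh\beta_M-\beta_T)C_* .
\]
Put $\cS_\mO=\R^q$, $\cS_\mE=\Span\Phi$ and $\cS_\mR=\cS_\mRE=\Span\beta$.

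\begin{proposition}\label{P1}
Under Assumptions \ref{A1} and \ref{A2}, the following hold jointly for $M\in\{\mO,\mR,\mE,\mRE\}$.
\begin{enumerate}
\item[(i)] $\wh\Sigma_M\to\Sigma$, $\wh\beta_M-\beta_T=O_p(T^{-1/2})$, and $\sum_{t=1}^T\|(\wh\beta_M-\beta_T)(x_t-\bar x)\|^2=O_p(1)$. This part does not require Assumption \ref{A2}(c).
\item[(ii)] $\wh\tau_M=\sP_M\zeta_T+o_p(1)\Rightarrow\sP_M\zeta$. In the basis $(\Phi_T,\Phi_{0T})$, the two diagonal blocks of $\wh\Sigma_M-T^{-1}\sum_t\eps_t\eps_t'$ are $o_p(T^{-1/2})$.
\item[(iii)] All singular values of $C_*$ tend to infinity, $Z_\mO=O_p(1)$, and
\[
Z_M=Z_\mO-Q_{\cS_M(\Sigma^{-1})}Z_\mO N+o_p(1).
\]
\end{enumerate}
\end{proposition}

Thus $\cV_M$ is the covariance matrix of the vectorized first component of $\sP_M\zeta$. For a fixed parameter with $\cP=0$ and i.i.d.\ errors with fourth moments, part (ii) recovers the asymptotic normality in Proposition 7 of Samadi and Herath (2023). Part (iii) gives $Z_\mRE=Z_\mR+o_p(1)$, so the envelope costs nothing in the fast directions. It also shows that, up to $o_p(1)$,
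\[
\|\Sigma^{-1/2}Z_\mRE\|=\|\Sigma^{-1/2}Z_\mR\|\le\|\Sigma^{-1/2}Z_\mE\|\le\|\Sigma^{-1/2}Z_\mO\| .
\]

For a fixed parameter, the only condition on the roots is Assumption \ref{A2}(a). It is also necessary: the endogeneity that Nielsen (2008) found for least squares survives both restrictions.

\begin{proposition}\label{P2}
Let Assumption \ref{A1} hold and let $\theta_T=\theta$ violate Assumption \ref{A2}(a). Then, almost surely, every sequence of minimizers in any of the four models satisfies
\[
\liminf_{T\to\infty}\ T^{-1}\sum_{t=1}^T\|(\wh\beta_M-\beta)(x_t-\bar x)\|^2>0 .
\]
\end{proposition}

\subsection{Efficiency under Non-normality}

Define the cross-kurtosis
\[
\kappa=\max\{\E(e_{0t}'Ae_{1t})^2:\ A\in\R^{(q-u)\times u},\ \|A\|=1\},
\]
with $\kappa=0$ if $u=q$.

\begin{proposition}\label{P3}
Let Assumptions \ref{A1} and \ref{A2} hold with i.i.d.\ errors.
\begin{enumerate}
\item[(i)] For every value of $\kappa$, $\cV_\mO\ge\cV_\mR$ and $\cV_\mE\ge\cV_\mRE$.
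\item[(ii)] If $\kappa\le2$, all the inequalities in \eqref{chain} hold. If in addition $\Omega$ and $\Omega_0$ have no common eigenvalue, then $\rank(\cV_\mR-\cV_\mRE)=(q-u)(d-r)$.
\item[(iii)] Suppose $\kappa>2$ and $\Omega,\Omega_0$ have no common eigenvalue. Take $d=u$ and $\beta=(\rho\Phi\Phi',0,\dots,0)$. For every $\rho<1$ close enough to one, there is a linear function of $\beta$ whose REVAR estimator has larger asymptotic variance than its OLSVAR and RRVAR estimators.
\end{enumerate}
\end{proposition}

Hence, for such errors and for $\Omega,\Omega_0$ with disjoint spectra, \eqref{chain} holds for all $\beta$ with envelope $\Span\Phi$ that satisfy Assumption \ref{A2}(a) \emph{if and only if} $\kappa\le2$. The rank formula shows how persistence affects the gain: each dimension of $\beta\cP$ removes $q-u$ directions in which REVAR improves on RRVAR.

Three examples, with $u<q$, illustrate the condition.
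\begin{enumerate}
\item If $e_{0t}$ and $e_{1t}$ are independent, then $\kappa=1$, even when fourth moments are infinite.
\item For multivariate $t_\nu$ errors with $\nu>4$, $\kappa=(\nu-2)/(\nu-4)$. The condition is $\nu\ge6$.
\item Let $\eps_t=\Sigma^{1/2}\Upsilon_t$, where $\Upsilon_t$ has independent standardized coordinates with excess kurtoses $\gamma_i\le2$. For $\|A\|=1$, the symmetric part $B$ of $\Phi_0A\Phi'$ has $\tr B=0$ and $\|B\|^2=1/2$. Hence
\[
\E(e_{0t}'Ae_{1t})^2=\E(\Upsilon_t'B\Upsilon_t)^2=1+\textstyle\sum_i\gamma_iB_{ii}^2\le2 .
\]
This proves the ordering for the uniform and $\chi^2_6$ designs simulated by Samadi and Herath (2023).
\end{enumerate}

\subsection{Efficiency under Normality}

With Gaussian errors the comparison extends beyond these four estimators.

\begin{proposition}\label{P4}
Let Assumption \ref{A1} hold with i.i.d.\ Gaussian errors, and let $\theta$ satisfy Assumption \ref{A2}(a). Let $\widetilde\beta$ be an estimator such that $\sqrt T\,\mathrm{vec}(\widetilde\beta-\beta_T)$ has the same limit law along all sequences $\theta_T=\theta+O(T^{-1/2})$ satisfying Assumption \ref{A2}. Then this law is the convolution of $\mathcal N(0,\cV_\mRE)$ with a probability measure.
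\end{proposition}

By Proposition~\ref{P1}, the REVAR estimator belongs to this class and attains the bound.

\section{Selections of $d$ and $u$}\label{sel}

Two of the procedures proposed by Samadi and Herath (2023) can be used without first testing for unit roots. Let $(\wh d,\wh u)$ minimize the Bayesian information criterion
\[
T\min_{\cM(d',u')}\Lambda+d'(k+u'-d')\log T,\qquad 0\le d'\le u'\le q .
\]
Let $\mathrm{LR}=T\{\Lambda(\wh\beta_\mRE,\wh\Sigma_\mRE)-\Lambda(\wh\beta_\mR,\wh\Sigma_\mR)\}$ be the likelihood ratio statistic for the envelope dimension.

\begin{proposition}\label{P5}
Under Assumptions \ref{A1} and \ref{A2}, $\Pr\{(\wh d,\wh u)=(d,u)\}\to1$ and $\mathrm{LR}\Rightarrow|(\sP_\mR-\sP_\mRE)\zeta|^2$. If the errors are i.i.d.\ and $e_{0t}$ is independent of $e_{1t}$, this limit is $\chi^2_{d(q-u)}$.
\end{proposition}

Along the sequences considered, Propositions \ref{P1} and \ref{P3} therefore remain valid when $d$ and $u$ are estimated.

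\section{Discussion}\label{disc}

The efficiency ordering of the REVAR model depends neither on stationarity nor on normality. For i.i.d.\ errors and a fixed parameter, it holds when the explosive roots are regular and $\kappa\le2$. Propositions \ref{P2} and \ref{P3}(iii) show what fails beyond these two conditions. The proof does not use the limit law of the nonstationary sample moments, which is why it handles all these root configurations at once.

The results concern global maximizers of the likelihood with $p$ and $q$ fixed. Mildly explosive drifting sequences, and drifting sequences that violate Assumption \ref{A2}(c), are not covered. For conditionally heteroskedastic errors we obtain the limit law but do not claim the ordering \eqref{chain}.

\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{The Regressors and the Least Squares Estimator}

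This subsection uses Assumptions \ref{A1}, \ref{A2}(a) and \ref{A2}(b). The three-block decomposition and the treatment of the explosive block follow the approach of Lai and Wei (1985) and Nielsen (2005). Filtering by a polynomial in a power of the lag operator is a device from system identification; see Simchowitz et al.\ (2019). We give full proofs because we need drifting parameters and weak moments.

Spectral projections for separated groups of eigenvalues are continuous. Hence there are real matrices $E_T=(E_s,E_z,E_w)$, with an invertible limit, such that $E_T^{-1}F_TE_T=\diag(F_s,F_z,F_w)$. The limits of the three blocks have their eigenvalues inside, on and outside the unit circle, respectively. We suppress the dependence of the blocks on $T$ and ignore empty blocks. Writing $E_T^{-1}x_t=(s_t',z_t',w_t')'$, we have
\[
s_{t+1}=F_ss_t+a_s+G_se_t,\quad z_{t+1}=F_zz_t+a_z+G_ze_t,\quad w_{t+1}=F_ww_t+a_w+G_we_t,
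\]
with convergent coefficients. The matrix $(J,FJ,\dots,F^{p-1}J)$ is block triangular and nonsingular. So each limit pair $(F_i,G_i)$ is controllable: $(G_i,F_iG_i,\dots,F_i^{p-1}G_i)$ has full row rank.

There is a constant $c_1$ such that, for nonrandom vectors $b_j$,
\begin{equation}\label{H}
\E\Big\{\|e_t\|^2\Big(\sum_{j\ge1}b_j'e_{t-j}\Big)^2\Big\}\le c_1\sum_{j\ge1}\|b_j\|^2 .
\end{equation}
If the conditional covariance is bounded, this follows by conditioning on $\cF_{t-1}$. If fourth moments are finite, it follows from the Cauchy--Schwarz, Burkholder and Minkowski inequalities.

\begin{lemma}\label{L1}
Let $\xi_t=\sum_{j=0}^{l-1}b_j'e_{t-j}$ with $\sum_j\|b_j\|^2=1$. For $n\ge l$,
\[
\E\Big|n^{-1}\sum_{t=1}^n\xi_t^2-1\Big|\le(8c_1l/n)^{1/2}+\E\Big\|n^{-1}\sum_{t=1}^ne_te_t'-I\Big\|,
\]
and the last term tends to zero as $n\to\infty$.
\end{lemma}

\begin{proof}
Expand the squares. The diagonal terms, minus one, equal $\sum_jb_j'\{n^{-1}\sum_te_{t-j}e_{t-j}'-I\}b_j$. They give the last term, which tends to zero by the ergodic theorem. The other terms sum to $2n^{-1}\sum_ie_i'\sum_{j<i}A_{ij}e_j$, where $A_{ij}=\sum_{t=1}^nb_{t-i}b_{t-j}'$. Here $\|A_{ij}\|\le1$, and at most $2nl$ of these matrices are nonzero. The summands indexed by $i$ are martingale differences, so \eqref{H} bounds the variance by $8c_1l/n$.
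\end{proof}

Let $\wh\Psi$ be the sample covariance matrix of $(z_t',w_t')'$. Let $P$ project $\R^T$ onto the span of the constant sequence and the coordinates of $(z_t)$ and $(w_t)$. Let $\mathbf e^{(j)}$ be the $T\times q$ matrix with rows $e_{t-j}'$.

\begin{lemma}\label{L2}
$\lambda_{\min}(\wh\Psi)\to\infty$, $P\mathbf e^{(0)}=O_p(1)$, and $P\mathbf e^{(j)}=o_p(\sqrt T)$ for each fixed $j\ge1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the unit-root variances.} Let $n=\dim z_t$ and $\Xi_m=\sum_{j<m}F_z^jG_zG_z'(F_z^j)'$. We claim that, for each $\delta\in(0,1)$ and large $T$,
\begin{equation}\label{gram}
\lambda_{\min}(\Xi_T)\to\infty,\qquad \Xi_T\le c_\delta\,\Xi_{\lfloor\delta T\rfloor}.
\end{equation}
At the limit parameter, $\lambda_{\min}(\Xi_m)\to\infty$ as $m\to\infty$. Otherwise, monotonicity and compactness would give a unit vector $v$ with $\sum_j\|v'F_z^jG_z\|^2<\infty$. Controllability would then give $v'F_z^j\to0$, which is impossible when all eigenvalues have modulus one. The first claim follows because $\Xi_T\ge\Xi_m$ for $T\ge m$ and $\Xi_m$ is continuous in the parameter.

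For the second claim, put $m=\lfloor\delta T/n\rfloor$ and $A=F_z^m$. The eigenvalues of $A$ have modulus at most $e^{c_0}$. By the Cayley--Hamilton theorem, each $A^i$ with $i\le T/m$ is a linear combination of $I,\dots,A^{n-1}$, with coefficients bounded uniformly in $T$. The Cauchy--Schwarz inequality gives
\[
\Xi_T\le\sum_{0\le i\le T/m}A^i\Xi_m(A^i)'\le c_\delta\sum_{0\le i<n}A^i\Xi_m(A^i)'=c_\delta\,\Xi_{nm}\le c_\delta\,\Xi_{\lfloor\delta T\rfloor}.
\]

\emph{Step 2: a lower bound for the unit-root regressors.} Define $\eta_1=0$ and $\eta_{t+1}=F_z\eta_t+G_ze_t$, and let $\boldsymbol\eta$ have rows $\eta_t'$. Let $\cD\subset\R^T$ be the space of solutions of the linear recursion with characteristic polynomial $(x-1)\det(xI-F_z)$. It is nonrandom and has dimension $n+1$. It contains the constants and the coordinates of $(z_t-\eta_t)$.

Take $\delta\le1/(2n+2)$, reset $m=\lfloor\delta T\rfloor$, and write $(x-1)\det(xI-F_z^m)=\sum_{i=0}^{n+1}\pi_ix^i$. Consider the filter
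\[
g\mapsto\Big(\sum_i\pi_ig_{t+im}\Big)_{1\le t\le T-(n+1)m}.
\]
Its operator norm is at most $2(1+e^{c_0})^n$. By the Cayley--Hamilton theorem it annihilates $\cD$, and it sends $(\eta_t)$ to
\[
\xi_t=\sum_{i=1}^{n+1}\pi_i\sum_{j<im}F_z^jG_ze_{t+im-1-j}.
\]
This is a stationary moving average of length $(n+1)m$. Its $m$ most recent errors have coefficients $F_z^jG_z$, $j<m$, so $\Var\xi_t\ge\Xi_m$.

Apply Lemma~\ref{L1}, with polarization, to $(\Var\xi_t)^{-1/2}\xi_t$. With probability at least $1-c\sqrt\delta-o(1)$, where $c$ does not depend on $\delta$, we get $\sum_t\xi_t\xi_t'\ge T\Xi_m/4$. On that event, \eqref{gram} gives a constant $c_\delta'>0$ such that
\[
\|g+\boldsymbol\eta v\|^2\ge c_\delta'\,T\,v'\Xi_Tv\qquad\text{for all }g\in\cD,\ v\in\R^n .
\]
Put $\widetilde{\boldsymbol\eta}=\boldsymbol\eta(T\Xi_T)^{-1/2}$. Since $\delta$ can be arbitrarily small,
\begin{equation}\label{low}
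(\widetilde{\boldsymbol\eta}'Q_\cD\widetilde{\boldsymbol\eta})^{-1}=O_p(1).
\end{equation}
Each row of $\widetilde{\boldsymbol\eta}$ has mean square at most $n/T$, so $\|\widetilde{\boldsymbol\eta}\|=O_p(1)$. With $\cZ=\cD+\Span\boldsymbol\eta$, it follows that
\begin{equation}\label{proj}
\|P_\cZ f\|\le O_p(1)\,\big(\|P_\cD f\|+\|\widetilde{\boldsymbol\eta}'f\|\big)\qquad\text{uniformly in }f\in\R^T .
\end{equation}

\emph{Step 3: projections onto $\cZ$.} We have $\E\|P_\cD\mathbf e^{(j)}\|^2=(n+1)q$. Split $\eta_t$ into the terms involving $e_{t-1},\dots,e_{t-j}$ and the rest. The rest contributes to $\widetilde{\boldsymbol\eta}'\mathbf e^{(j)}$ a martingale whose mean square is at most $c_1n$, by \eqref{H}. The first part is absent when $j=0$. Otherwise its contribution to $\widetilde{\boldsymbol\eta}$ has mean square at most $\tr(\Xi_T^{-1}\Xi_j)\to0$. So \eqref{proj} gives $P_\cZ\mathbf e^{(0)}=O_p(1)$ and $P_\cZ\mathbf e^{(j)}=o_p(\sqrt T)$.

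Let $\iota_t$ be the $t$th coordinate vector of $\R^T$. We claim that $\|P_\cZ\iota_{T-j}\|\to0$ for fixed $j$. By \eqref{proj}, it suffices to show that $g_{T-j}\to0$ for any sequence of unit vectors $g\in\cD$. A pointwise subsequential limit of $(g_{T-j})_{j\ge0}$ is square summable. It also solves a linear recursion whose characteristic roots all have modulus one. Hence it is zero, which proves the claim.

\emph{Step 4: the explosive block.} Put $\chi_t=\sum_{j\ge0}F_w^{-j-1}(a_w+G_we_{t+j})$ and $\omega_T=w_1+\chi_1$. Then $w_t=F_w^{t-1}\omega_T-\chi_t$. The $\chi_t$ are bounded in $L^2$, and $\omega_T$ converges to its value $\omega$ at the limit parameter. Also $\|F_w^{-j}\|\le c\varrho^j$ for some $\varrho<1$ and all large $T$. Let $\widetilde{\mathbf w}$ have rows $\widetilde w_t'$, where $\widetilde w_t=F_w^{1-T}w_t$. Then
\begin{equation}\label{expl}
\widetilde w_{T-j}=F_w^{-j}\omega_T-F_w^{1-T}\chi_{T-j}.
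\end{equation}
The first term decays geometrically in $j$, and the second is $O(\varrho^T)$ in $L^2$. Therefore $\widetilde{\mathbf w}'\mathbf e^{(j)}=O_p(1)$ for each $j\ge0$. With Step 3, \eqref{expl} also gives
\[
\|P_\cZ\widetilde{\mathbf w}\|\le\sum_{j<T}\|P_\cZ\iota_{T-j}\|\,\|\widetilde w_{T-j}\|\to0,\qquad
\widetilde{\mathbf w}'\widetilde{\mathbf w}\to\sum_{j\ge0}F_w^{-j}\omega\omega'(F_w^{-j})',
\]
where the last sum is evaluated at the limit parameter.

We show that this sum is almost surely nonsingular. If it is singular, the vectors $F_w^{-j}\omega$ span a proper invariant subspace, so $l'\omega=0$ for some complex left eigenvector $l$ of $F_w$. By Assumption \ref{A2}(a) there are finitely many such $l$ up to scale. Fix one, with eigenvalue $\lambda$, and put $\varphi_t=\sum_{j\ge1}\lambda^{-j}l'G_we_{t+j}$.

For each $t\ge0$, the event $\{l'\omega=0\}$ says that $\varphi_t$ equals a certain $\cF_t$-measurable variable. Its conditional probability is therefore at most the largest atom $m_t$ of the law of $\varphi_t$ given $\cF_t$. Controllability gives $l'G_w\ne0$, so this law has positive variance and $m_t<1$ almost surely. The law of $m_t$ does not depend on $t$. By L\'evy's zero--one law, $m_t\to1$ almost surely on the event. Hence $\Pr(l'\omega=0)\le\Pr(m_0>1-\delta)$ for all $\delta>0$, and this probability is zero.

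\emph{Step 5: conclusion.} By Step 4, $\cZ$ and $\Span\widetilde{\mathbf w}$ are asymptotically orthogonal. So with probability tending to one, $\|f_1+f_2\|^2\ge(\|f_1\|^2+\|f_2\|^2)/2$ for all $f_1\in\cZ$ and $f_2\in\Span\widetilde{\mathbf w}$. On this event $\|Pf\|\le2\|P_\cZ f\|+2\|P_{\widetilde{\mathbf w}}f\|$, which proves the claims about $P\mathbf e^{(j)}$. On the same event,
\[
2T\wh\Psi\ge\diag\big(\boldsymbol\eta'Q_\cD\boldsymbol\eta,\ F_w^{T-1}\widetilde{\mathbf w}'\widetilde{\mathbf w}(F_w^{T-1})'\big).
\]
Now \eqref{gram}, \eqref{low} and Step 4 give $\lambda_{\min}(\wh\Psi)\to\infty$.
\end{proof}

Let $s_t^\circ=\sum_{j\ge1}F_s^{j-1}G_se_{t-j}$ at the limit parameter. Its covariance matrix $\Gamma_s$ is nonsingular by controllability. Set
\[
C=(C_s,C_*),\qquad C_s=E_s\Gamma_s^{1/2},\qquad C_*=(E_z,E_w)\wh\Psi^{1/2}.
\]
Then $C_sC_s'\to\Gamma$ and $\Pi_TC_*=0$. Any other choice of $C_*$ in Proposition~\ref{P1} differs by an orthogonal right factor, which does not affect the statement.

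\begin{lemma}\label{L3}
(a) $C^{-1}\wh\Gamma(C^{-1})'\to I_k$.
(b) $C^{-1}$ converges to a nonrandom matrix that vanishes on $\cP$.
(c) $\sqrt T(\wh\beta_\mO-\beta_T)C=O_p(1)$, $\wh\Sigma_\mO=T^{-1}\sum_t\eps_t\eps_t'+O_p(T^{-1})$, and $\wh\tau_\mO=\zeta_T+o_p(1)\Rightarrow\zeta$.
\end{lemma}

\begin{proof}
Let $L$ be the limit of the top block of rows of $E_T^{-1}$, so that $\ker L=\cP$. By Lemma~\ref{L2}, $C^{-1}$ converges to the matrix with top block $\Gamma_s^{-1/2}L$ and bottom block zero. This is (b). At the limit parameter, $\Pi=E_sL$, $x_t^\circ=E_ss_t^\circ$ and $\Gamma^-=L'\Gamma_s^{-1}L$.

The difference $d_t=s_t-(I-F_s)^{-1}a_s-s_t^\circ$ has two parts. One is $F_s^{t-1}$ times a single $O_p(1)$ vector. The other is a moving average of $e_{t-1},e_{t-2},\dots$ whose sum of squared coefficients tends to zero. By \eqref{H},
\begin{equation}\label{stable}
T^{-1}\sum_t\|d_t\|^2\to0,\qquad T^{-1/2}\sum_te_td_t'\to0 .
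\end{equation}
So the sample covariance matrix of $s_t$ tends to $\Gamma_s$.

The centered data matrix of $C^{-1}x_t$ is $(\mathbf s\,\Gamma_s^{-1/2},\sqrt T\,\mathbf O)$. Here $\mathbf s$ has rows $(s_t-\bar s)'$, and $\mathbf O$ has orthonormal columns that lie in the range of $P$ and are orthogonal to the constants. Approximate $s_t^\circ$ in $L^2$ by finite moving averages. Then Lemma~\ref{L2} and \eqref{stable} give $\mathbf O'\mathbf s=o_p(\sqrt T)$, which proves (a).

Let $\boldsymbol\eps$ have rows $\eps_t'$. Lemma~\ref{L2} gives $\boldsymbol\eps'\mathbf O=O_p(1)$. Using (a), \eqref{H}, \eqref{stable} and $\sum_te_t=O_p(\sqrt T)$, we obtain
\[
\sqrt T(\wh\beta_\mO-\beta_T)C=\Big(T^{-1/2}\sum_t\eps_t{s_t^\circ}'\Gamma_s^{-1/2},\ \boldsymbol\eps'\mathbf O\Big)+o_p(1)=O_p(1).
\]
The expansion of $\wh\Sigma_\mO$ follows from \eqref{crit} with $b=\beta_T$. Multiplying the last display by $C^{-1}$, and using $\Phi_{0T}'\eps_t\eps_t'\Phi_T=\Omega_{0T}^{1/2}e_{0t}e_{1t}'\Omega_T^{1/2}$, gives $\wh\tau_\mO=\zeta_T+o_p(1)$. The summands of $\zeta_T$ are stationary, ergodic, square integrable martingale differences. Every such sequence satisfies the central limit theorem (Billingsley, 1961), so $\zeta_T\Rightarrow\zeta$.
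\end{proof}

\subsection{Proof of Proposition \ref{P1}}

Lemmas \ref{L2} and \ref{L3} cover $M=\mO$. Fix another $M$ and write $(b,V)=(\wh\beta_M,\wh\Sigma_M)$. As in the classical theory (Shapiro, 1986), we identify the estimator with a projection onto a tangent space. The difficulty is that $C_*$ diverges, at several different rates. Step 4 handles this by choosing curves in the model that barely move $bC_*$.

\emph{Step 1: rates.} Put $\ell=\Lambda-\log\det\wh\Sigma_\mO-q$. If $\lambda_i$ are the eigenvalues of $V^{-1}\wh\Sigma_\mO$, then
\begin{equation}\label{ell}
\ell(b,V)=\sum_i(\lambda_i-1-\log\lambda_i)+\tr\{V^{-1}(\wh\beta_\mO-b)\wh\Gamma(\wh\beta_\mO-b)'\},
\end{equation}
and both terms are nonnegative. Let $\Sigma^\circ=P_{\Phi_T}\wh\Sigma_\mO P_{\Phi_T}+Q_{\Phi_T}\wh\Sigma_\mO Q_{\Phi_T}$. The pair $(\beta_T,\Sigma^\circ)$ lies in all four models. By Lemma~\ref{L3}, $\Sigma^\circ-\wh\Sigma_\mO=O_p(T^{-1/2})$ and $\ell(\beta_T,\Sigma^\circ)=O_p(T^{-1})$. Hence $\ell(b,V)=O_p(T^{-1})$, and \eqref{ell} gives, in turn,
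\begin{equation}\label{rates}
G:=\sqrt T(\wh\Sigma_\mO-V)=O_p(1),\qquad R=(R_s,R_*):=\sqrt T(\wh\beta_\mO-b)C=O_p(1).
\end{equation}
With Lemma~\ref{L3}, this proves (i). It also shows that $\wh\tau_M=(\wh\Delta,\wh Y)$ is $O_p(1)$, that $Z_M=O_p(1)$, and that $\wh\Delta$ is $o_p(1)$ on $\cP$.

\emph{Step 2: $\wh\tau_M$ is within $o_p(1)$ of $\cT_M$.} For $M\in\{\mR,\mRE\}$, the matrix $b$ has rank $d$ with probability tending to one, and $Q_b\to Q_\beta$. The matrix $Q_b\wh\Delta=-\sqrt TQ_b\beta_T$ vanishes on $\ker\beta_T$, which converges to $\ker\beta$. So $Q_\beta\wh\Delta$ is $o_p(1)$ on $\ker\beta$.

For $M\in\{\mE,\mRE\}$, let $\wh\cE$ be a $u$-dimensional reducing subspace of $V$ containing $\Span b$. Since $Q_{\wh\cE}V^jb=0$ for all $j$, Step 1 gives
\[
Q_{\wh\cE}\big(\beta_T,\Sigma^\circ\beta_T,\dots,(\Sigma^\circ)^{q-1}\beta_T\big)=O_p(T^{-1/2}).
\]
The matrix in parentheses has its columns in $\Span\Phi_T$, and by \eqref{krylov} its limit has rank $u$. So $Q_{\wh\cE}\Phi_T=O_p(T^{-1/2})$. Hence $P_{\wh\cE}\to P_\Phi$ and $\wh K:=\sqrt T\Phi_{0T}'P_{\wh\cE}\Phi_T=O_p(1)$.

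Multiply $b=P_{\wh\cE}b$ on the left by $\sqrt T\Phi_{0T}'$. Multiply $VP_{\wh\cE}=P_{\wh\cE}V$ on the left by $\sqrt T\Phi_{0T}'$ and on the right by $\Phi_T$. The results are
\[
\Phi_0'\wh\Delta=\wh K\Phi'\beta+o_p(1),\qquad \wh Y+\Omega_0\wh K=\wh K\Omega+o_p(1).
\]
Thus $\wh\tau_M$ satisfies, up to $o_p(1)$, each of the fixed linear conditions defining $\cT_M$. Its distance from $\cT_M$ is therefore $o_p(1)$.

\emph{Step 3: the first-order condition.} Put $\wh\cE=\R^q$ if $M=\mR$. Put $\wh\cS=\wh\cE$ if $M=\mE$, and $\wh\cS=\Span b$ otherwise. Then $\Span b\subset\wh\cS\subset\wh\cE$. Write $\cS=\cS_M$ and $\cE$ for the limits of these two spaces.

Let $\wh X$ be skew-symmetric, and let $\wh W$ be symmetric and reduced by $\wh\cE$. Let $\Span\wh H\subset\wh\cE$ and $\Span\wh D\subset\wh\cS$. For small $|h|$, the curve
\begin{equation}\label{curve}
b(h)=e^{h\wh X}(I+h\wh H)(b+h\wh D),\qquad V(h)=e^{h\wh X}(V+h\wh W)e^{-h\wh X}
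\end{equation}
stays in model $M$. Its velocity at $h=0$ is
\[
\dot b=\wh Xb+\wh Hb+\wh D,\qquad \dot V=\wh XV-V\wh X+\wh W .
\]
The derivative of $\Lambda$ along the curve vanishes at $h=0$, so
\[
2\tr\{V^{-1}(\wh\beta_\mO-b)\wh\Gamma\dot b'\}+\tr\{V^{-1}\dot VV^{-1}(S(b)-V)\}=0 .
\]
If $\dot bC$ and $\dot V$ are $O_p(1)$, then \eqref{rates} and Lemma~\ref{L3}(a) turn this into
\begin{equation}\label{foc}
\tr\{\Sigma^{-1}R(\dot bC)'\}+\tfrac12\tr(\Sigma^{-1}\dot V\Sigma^{-1}G)=o_p(1).
\end{equation}
Take $\wh W=P_{\wh\cE}WP_{\wh\cE}+Q_{\wh\cE}WQ_{\wh\cE}$ for a fixed symmetric $W$, with the other three matrices zero. As $W$ is arbitrary,
\begin{equation}\label{diagblocks}
\Phi'G\Phi=o_p(1),\qquad\Phi_0'G\Phi_0=o_p(1).
\end{equation}
With Lemma~\ref{L3}(c), this proves the second assertion of (ii).

\emph{Step 4: the residual is asymptotically orthogonal to $\cT_M$.} By Assumption \ref{A2}(c), $\beta_TC_*$ has rank $r$, and its column space $\beta_T\cP_T$ tends to $\beta\cP$. Its $r$th singular value is at least that of $\beta_T(E_z,E_w)$ times $\lambda_{\min}(\wh\Psi)^{1/2}$, so it tends to infinity. Write $I-N=UU'$ with $U'U=I_r$, and put $\wh A=bC_*U$ and $\wh Q=Q_{\wh A}$. Since $bC_*=\beta_TC_*+T^{-1/2}Z_M$,
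\begin{equation}\label{freeze}
bC_*=\wh AU'+T^{-1/2}Z_MN,\qquad \wh A^\dagger\to0,\qquad \wh Q\to Q_{\beta\cP},\qquad \wh Q\,bC_*\to0 .
\end{equation}

Fix $\tau=(\Delta,Y)\in\cT_M$, and put $W=\Phi_0Y\Phi'+\Phi Y'\Phi_0'$. If $M=\mR$, set $X=0$ and $\wh W=W$. Otherwise, take $K$ from the definition of $\cT_\mE$, and set
\[
X=\Phi_0K\Phi'-\Phi K'\Phi_0',\qquad\wh W=0,
\]
so that $X\Sigma-\Sigma X=W$. In either case $X\beta=Q_\cE\Delta$.

The matrix $(P_\cE-P_\cS)\Delta$ vanishes on $\ker\beta$. It therefore equals $H\beta$, where $H=(P_\cE-P_\cS)\Delta\beta^\dagger$. Because $\Delta\cP=0$, both $X$ and $H$ vanish on $\beta\cP$. Hence $HQ_{\beta\cP}=H$ and, by skew-symmetry, $Q_{\beta\cP}XQ_{\beta\cP}=X$.

Now choose
\[
\wh X=\wh QX\wh Q,\qquad \wh H=P_{\wh\cE}H\wh Q,\qquad\wh D=P_{\wh\cS}\Delta\Pi_T .
\]
Then $\dot V\to W$ and $\dot b\to X\beta+H\beta+P_\cS\Delta=\Delta$. Moreover $\dot bC_*\to0$, by \eqref{freeze} and $\Pi_TC_*=0$. So \eqref{foc} reads $\langle\wh\tau_\mO-\wh\tau_M,\tau\rangle=o_p(1)$, with the form \eqref{ip} extended to all pairs of matrices. Let $\tau$ run through a basis of $\cT_M$. With Step 2 and Lemma~\ref{L3}(c), this gives $\wh\tau_M=\sP_M\zeta_T+o_p(1)$ and proves (ii).

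\emph{Step 5: the fast directions.} In \eqref{curve}, take only $\wh D=P_{\wh\cS}BC^{-1}$, for a fixed $B\in\R^{q\times k}$. As $B$ is arbitrary, \eqref{foc} gives $P_\cS\Sigma^{-1}R=o_p(1)$.

Next take only $\wh X=X_0-X_0'$, where $X_0=Q_{\wh\cS}B\wh A^\dagger$ for a fixed $B\in\R^{q\times r}$. We have $X_0'b=0$ and $X_0\to0$. By \eqref{freeze}, $\dot V\to0$, $\dot bC_s\to0$ and $\dot bC_*=Q_\cS BU'+o_p(1)$. So \eqref{foc} gives $Q_\cS\Sigma^{-1}R_*U=o_p(1)$.

Together these two facts yield $R_*U=o_p(1)$ and $R_*=Q_{\cS(\Sigma^{-1})}R_*N+o_p(1)$. Finally, $Z_MN=\sqrt T\,bC_*N$ has its columns in $\wh\cS$, so $Q_{\cS(\Sigma^{-1})}Z_MN=o_p(1)$. Since $R_*=Z_\mO-Z_M$, part (iii) follows. \qed

\subsection{Proof of Proposition \ref{P2}}

Let $\lambda$ be a root with $|\lambda|>1$ and geometric multiplicity at least two. Put $\varphi_t=\sum_{j\ge0}\lambda^{-j-1}\eps_{t+j}$. For every complex $l$ with $l'F=\lambda l'$,
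\[
l'x_t=\lambda^{t-1}\omega(l)-l'J\alpha/(\lambda-1)-l'J\varphi_t,
\]
where $\omega(l)$ is linear in $l$ and does not depend on $t$. Fix a sample path on which the first and second sample moments of $(\eps_t,\varphi_t)$ converge to their expectations. On this path choose $l\ne0$ in the left eigenspace with $\omega(l)=0$. Then $l'(x_t-\bar x)$ has bounded sample mean square, and
\[
T^{-1}\sum_tl'(x_t-\bar x)\,\eps_t'\Sigma^{-1}\beta\to-\lambda^{-1}l'J\beta .
\]
The limit is nonzero, since otherwise $\lambda$ would be an eigenvalue of the nilpotent matrix $F-J\beta$.

Taking the real or the imaginary part of $l$, we find $v,a\in\R^k$ such that $f_t=v'(x_t-\bar x)$ has bounded sample mean square and $T^{-1}\sum_tf_t\eps_t'\Sigma^{-1}\beta a\to1$. The pair $(\beta+h\beta av',\Sigma)$ lies in all four models. For small $h>0$,
\[
\limsup_T\Lambda(\beta+h\beta av',\Sigma)\le\log\det\Sigma+q-2h+O(h^2)<\log\det\Sigma+q .
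\]
If the average in the proposition tended to zero along a subsequence, then $S(\wh\beta_M)\to\Sigma$ along it. But $\Lambda(\wh\beta_M,\wh\Sigma_M)\ge\log\det S(\wh\beta_M)+q$, which contradicts minimality. \qed

\subsection{Proof of Proposition \ref{P3}}

\emph{Structure of the tangent spaces.} The map $K\mapsto(K\Phi'\beta,\cL K)$ is injective. Indeed, if both components vanish, then $K\Phi'\Sigma^j\beta=\Omega_0^jK\Phi'\beta=0$ for all $j$, and \eqref{krylov} gives $K=0$. Define
\begin{align*}
\cH_1&=\{(\Delta,0)\in\cH:\ \Phi_0'\Delta=0\},\\
\mathcal A&=\{(\Phi_0K\Phi'\beta,\cL K):\ K\Phi'\beta\cP=0\},\\
\mathcal B&=\{(\Delta,Y)\in\cH:\ \Phi'\Delta=0,\ \Delta(\ker\beta)=0\}.
\end{align*}
Since $\Phi'\Sigma^{-1}\Phi_0=0$, we have the orthogonal decompositions
\begin{equation}\label{dec}
\cT_\mE=\cH_1\oplus\mathcal A,\qquad
\cT_\mRE=(\cH_1\cap\cT_\mR)\oplus\mathcal A,\qquad
\cT_\mR=(\cH_1\cap\cT_\mR)\oplus\mathcal B .
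\end{equation}
As $\dim(\ker\beta+\cP)=k-d+r$,
\begin{equation}\label{dims}
\dim\mathcal A=(q-u)(u-r),\qquad\dim\mathcal B=(q-u)(d-r)+(q-u)u .
\end{equation}

\emph{The covariance of $\zeta$.} The inner product of $(\Delta,Y)\in\cH$ with a summand of $\zeta_T$ is
\[
\eps_t'\Sigma^{-1}\Delta x_t^\circ+e_{0t}'\Omega_0^{-1/2}Y\Omega^{-1/2}e_{1t}.
\]
The vector $x_t^\circ$ is centered and independent of $e_t$. So the two terms are uncorrelated, and the first has variance $|(\Delta,0)|^2$. The covariance operator of $\zeta$ is therefore $I\oplus\cK$, where $\cK$ acts on the second component and has largest eigenvalue $\kappa$.

Every linear function of the first component is of the form $\langle c,\cdot\rangle$, where $c\in\cH$ has second component zero. Its asymptotic variance under $M$ is
\[
v_M=\langle\sP_Mc,(I\oplus\cK)\sP_Mc\rangle .
\]

(i) Let $(M,M')$ be $(\mO,\mR)$ or $(\mE,\mRE)$, and put $c'=\sP_Mc-\sP_{M'}c$. Its second component is zero. In the first case this holds because $Y$ is unrestricted in $\cT_\mR$, and in the second it follows from \eqref{dec}. So $I\oplus\cK$ fixes $c'$. Since $c'$ is orthogonal to $\sP_{M'}c$, we get $v_M-v_{M'}=|c'|^2\ge0$.

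(ii) Let $(M,M')$ be $(\mO,\mE)$ or $(\mR,\mRE)$. Then $c_M=\sP_Mc$ has second component zero, so $v_M=|c_M|^2$. Write $\sP_{M'}c=\sP_{M'}c_M=a+y$, where $a$ has second component zero and $y$ has first component zero. By Pythagoras' theorem,
\[
|c_M|^2=|a+y|^2+|c_M-a-y|^2=|a|^2+2|y|^2+|c_M-a|^2 .
\]
Since $v_{M'}=|a|^2+\langle y,\cK y\rangle$, we obtain the identity
\begin{equation}\label{two}
v_M-v_{M'}=|c_M-a|^2+\langle y,(2I-\cK)y\rangle .
\end{equation}
It is nonnegative when $\kappa\le2$, which completes the proof of \eqref{chain}.

If $\kappa\le2$ and \eqref{two} vanishes, then $c_M=a$, and the Pythagorean identity forces $y=0$. So $v_\mR=v_\mRE$ if and only if $c_\mR\in\cT_\mRE$. When the spectra of $\Omega$ and $\Omega_0$ are disjoint, $\cL$ is invertible, and the condition becomes $c_\mR\in\cH_1$. By \eqref{dec} and \eqref{dims}, this imposes $(q-u)(d-r)$ independent linear conditions on $c$. That is the stated rank.

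(iii) For $0<\rho<1$ we have $\cP=0$ and $\cT_\mRE=\cH_1\oplus\mathcal A$. Also $\Phi'\beta\Gamma\beta'\Phi=\gamma\Omega$, where $\gamma=\rho^2/(1-\rho^2)$. Put
\[
a(K)=(\Phi_0K\Phi'\beta,0),\qquad y(K)=(0,\cL K),\qquad[K,K_2]=\tr(\Omega_0^{-1}K\Omega K_2').
\]
Then $\langle a(K),a(K_2)\rangle=\gamma[K,K_2]$. As $\cL$ is invertible, we can choose $K$ so that $y(K)$ is a unit eigenvector of $\cK$ with eigenvalue $\kappa$. Define $K_1$ by requiring $[K_1,K_2]=\langle y(K),y(K_2)\rangle$ for all $K_2$. Neither $K$ nor $K_1$ depends on $\rho$.

Take $c=a(K+K_1/\gamma)$. It lies in $\cT_\mR$, so $v_\mO=v_\mR$. The difference $c-a(K)-y(K)=a(K_1)/\gamma-y(K)$ is orthogonal to $\cH_1$ and to $\mathcal A$. Hence $\sP_\mRE c=a(K)+y(K)$, and \eqref{two} gives
\[
v_\mR-v_\mRE=[K_1,K_1]/\gamma+2-\kappa .
\]
This is negative for $\rho$ close to one. \qed

\subsection{Proof of Proposition \ref{P4}}

For $\tau=(\Delta,Y)\in\cT_\mRE$, take $X$, $H$ and $W$ as in Step 4 of the proof of Proposition~\ref{P1}. Put $h=T^{-1/2}$ and $\mu=\sum_{j\ge0}F^j\Pi J\alpha$. Keep $\Omega$ and $\Omega_0$ fixed, and set
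\begin{gather*}
\beta_T=e^{hX}(I+hH)(\beta+hP_\beta\Delta),\qquad(\Phi_T,\Phi_{0T})=e^{hX}(\Phi,\Phi_0),\\
\alpha_T=\alpha-(\beta_T-\beta)\mu .
\end{gather*}
By \eqref{krylov} and lower semicontinuity of rank, $\theta_T\in\Theta$ for large $T$. Also $\sqrt T(\beta_T-\beta)\to\Delta$ and $\sqrt T(\Sigma_T-\Sigma)\to W$. Since $\beta_T=\beta$ on $\cP$, we have $F_T=F$ on $\cP$. So $\cP_T=\cP$ and Assumption~\ref{A2} holds.

The conditional means under $\theta_T$ and $\theta$ differ by $m_t=(\beta_T-\beta)(\Pi x_t-\mu)$, and $\det\Sigma_T=\det\Sigma$. Under $\theta$, the log likelihood ratio is
\[
\sum_tm_t'\Sigma_T^{-1}\eps_t-\frac12\sum_tm_t'\Sigma_T^{-1}m_t-\frac12\sum_t\eps_t'(\Sigma_T^{-1}-\Sigma^{-1})\eps_t .
\]
Apply \eqref{stable} to the first two sums. The last term is the log likelihood ratio for the covariance matrix of an i.i.d.\ normal sample. The total is $\langle\tau,\zeta_T\rangle-|\tau|^2/2+o_p(1)$, and $\zeta$ is standard Gaussian on $\cH$. So the experiments indexed by $\cT_\mRE$ are locally asymptotically normal.

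In such experiments, the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) says that the limit law of a regular estimator of a differentiable parameter has a Gaussian convolution factor. That factor is the image of the standard Gaussian law on the index space under the derivative of the parameter. Here it is the law of the first component of $\sP_\mRE\zeta$. \qed

\subsection{Proof of Proposition \ref{P5}}

If $d'<d$ or $u'<u$, then $(\beta,\Sigma)$ is at positive distance from $\cM(d',u')$. By Lemma~\ref{L3}, the least squares estimator is consistent, and $\lambda_{\min}(\wh\Gamma)$ exceeds a positive constant with probability tending to one. By \eqref{ell}, $\min_{\cM(d',u')}\ell$ then also exceeds a positive constant with probability tending to one. At $(d,u)$, in contrast, $T\min\ell=O_p(1)$. So such a pair is selected with probability tending to zero.

If $d'\ge d$, $u'\ge u$ and $(d',u')\ne(d,u)$, the penalty exceeds that at $(d,u)$ by
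\[
\{d(u'-u)+(d'-d)(k+u'-d'-d)\}\log T\ge\log T,
\]
while $\ell\ge0$. This proves consistency.

Now expand \eqref{ell}, using \eqref{rates}, \eqref{diagblocks} and Proposition~\ref{P1}:
\begin{align*}
T\ell(\wh\beta_M,\wh\Sigma_M)&=\tr(\Sigma^{-1}RR')+\tfrac12\tr\{(\Sigma^{-1}G)^2\}+o_p(1)\\
&=|\zeta_T-\sP_M\zeta_T|^2+\|\Sigma^{-1/2}Q_{\cS_M(\Sigma^{-1})}Z_\mO N\|^2+o_p(1).
\end{align*}
The second term is the same for R and RE, so $\mathrm{LR}=|(\sP_\mR-\sP_\mRE)\zeta_T|^2+o_p(1)$. Under the independence condition, $\cK=I$ and $\zeta$ is standard Gaussian. By \eqref{dec} and \eqref{dims}, the number of degrees of freedom is $\dim\mathcal B-\dim\mathcal A=d(q-u)$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Anderson, T. W. (2002), ``Canonical correlation analysis and reduced rank regression in autoregressive models'', \emph{The Annals of Statistics}, 30, 1134--1154.

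Arellano, M. (1989), ``On the efficient estimation of simultaneous equations with covariance restrictions'', \emph{Journal of Econometrics}, 42, 247--265.

Bauer, D. (2012), ``Asymptotic distribution of estimators in reduced rank regression settings when the regressors are integrated'', arXiv:1211.1439.

Billingsley, P. (1961), ``The Lindeberg--L\'evy theorem for martingales'', \emph{Proceedings of the American Mathematical Society}, 12, 788--792.

Cook, R. D., Forzani, L. and Zhang, X. (2015), ``Envelopes and reduced-rank regression'', \emph{Biometrika}, 102, 439--456.

Cook, R. D., Li, B. and Chiaromonte, F. (2010), ``Envelope models for parsimonious and efficient multivariate linear regression'', \emph{Statistica Sinica}, 20, 927--1010.

Forzani, L. and Su, Z. (2021), ``Envelopes for elliptical multivariate linear regression'', \emph{Statistica Sinica}, 31, 301--332.

Holberg, C. and Ditlevsen, S. (2023), ``Uniform inference for cointegrated vector autoregressive processes'', arXiv:2306.03632.

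Lai, T. L. and Wei, C. Z. (1985), ``Asymptotic properties of multivariate weighted sums with applications to stochastic regression in linear dynamic systems'', in \emph{Multivariate Analysis VI}, North-Holland.

Nielsen, B. (2005), ``Strong consistency results for least squares estimators in general vector autoregressions with deterministic terms'', \emph{Econometric Theory}, 21, 534--561.

Nielsen, B. (2008), ``Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination'', Nuffield College Economics Paper 2008-W14.

Phillips, P. C. B. and Magdalinos, T. (2013), ``Inconsistent VAR regression with common explosive roots'', \emph{Econometric Theory}, 29, 808--837.

Saikkonen, P. (1995), ``Problems with the asymptotic theory of maximum likelihood estimation in integrated and cointegrated systems'', \emph{Econometric Theory}, 11, 888--911.

Samadi, S. Y. and Herath, H. M. W. B. (2023), ``Reduced-rank envelope vector autoregressive models'', \emph{Journal of Business \& Economic Statistics}, doi:10.1080/07350015.2023.2260862. Proposition numbers refer to arXiv:2309.12902.

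Shapiro, A. (1986), ``Asymptotic theory of overparameterized structural models'', \emph{Journal of the American Statistical Association}, 81, 142--149.

Simchowitz, M., Boczar, R. and Recht, B. (2019), ``Learning linear dynamical systems with semi-parametric least squares'', \emph{Proceedings of the Conference on Learning Theory}.

Sims, C. A., Stock, J. H. and Watson, M. W. (1990), ``Inference in linear time series models with some unit roots'', \emph{Econometrica}, 58, 113--144.

van der Vaart, A. W. and Wellner, J. A. (1996), \emph{Weak Convergence and Empirical Processes}, New York: Springer.

Velu, R. P., Reinsel, G. C. and Wichern, D. W. (1986), ``Reduced rank models for multiple time series'', \emph{Biometrika}, 73, 105--118.

Wang, L. and Ding, S. (2018), ``Vector autoregression and envelope model'', \emph{Stat}, 7, e203.

Zheng, Y. and Cheng, G. (2021), ``Finite-time analysis of vector autoregressive models under linear restrictions'', \emph{Biometrika}, 108, 469--489.

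\endgroup
\end{document}
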